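# An Optimal Size Overhead for the Inference of Programs with Finitely Many Anomalies

Claude

*Autonomous unpublished manuscript*

Chen proved that a class of recursive functions which can be inferred in the limit with finitely many anomalies can be so inferred by programs whose size is within a recursive function of the minimum. We strengthen this theorem and determine its worst-case cost. Fix a Kolmogorov numbering, and let $K''$ be prefix complexity relative to $\emptyset''$. The functions inferred by the $i$th machine can be inferred, with finitely many anomalies, by programs at most $K''(i)+O(1)$ bits longer than the shortest exact ones. Along an effective sequence of machines this overhead is necessary, up to an additive constant. For all but finitely many of the functions, the length of the shortest program can be replaced in the upper bound by the largest length-conditional complexity of an initial segment, or by the $K$-triviality constant. The resulting saving can exceed every limiting recursive function. Finally, a recursive nondecreasing size bound $h$ with $h(x)\geq x$ serves for all inferable classes iff $h(x)/x\to\infty$. This condition is necessary even for the classes inferred by Popperian machines.

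## 1. Introduction

A theory which is wrong about finitely many experiments may be much easier to state than one which is right about all of them. Suppose a machine can find such theories. How short can it be made to keep them? We answer this question in the model of Gold (1967), with anomalies as in Blum and Blum (1975) and Case and Smith (1983).

We write $N$ for the set of natural numbers and $f[n]$ for the sequence $(f(0),\dots,f(n-1))$.

DEFINITION 1.1. An *inductive inference machine* (IIM) is a recursive map $M$ from finite sequences of numbers to programs. $M(f)$ is $\lim_n M(f[n])$, if this limit exists. $EX^0(M)$ is the class of total $f$ such that $M(f)$ exists and computes $f$. $EX^*(M)$ is the class of total $f$ such that $M(f)$ exists and computes $f$ on all but finitely many inputs. We say that $M$ *identifies* $\mathscr S$ iff $\mathscr S\subseteq EX^*(M)$. For $a\in\{0,*\}$, $EX^a$ consists of the subclasses of the classes $EX^a(M)$.

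Let $\min(f)$ be the least program for $f$. Freivalds (1975) asked for final programs satisfying $M(f)\leq h(\min(f))$ for some recursive $h$. Without anomalies this requirement reduces inferring power (Kinber, 1977), and the same holds with any fixed number of anomalies (Chen, 1982, Theorem 4.3). Chen's main theorem (1982, Theorem 4.1) is that every class in $EX^*$ can be identified subject to the requirement, with $h$ depending on the class. In his notation, $MEX^*=EX^*$.

Later work studied the succinctness gained from a bounded number of anomalies (Case, Jain, and Sharma, 1990), minimal programs in Kolmogorov numberings (Freivalds and Jain, 1997), and limiting recursive bounds $h$ (Ambainis, Case, Jain, and Suraj, 2004). For arbitrary classes in $EX^*$, the best earlier bound known to us is the one obtained by carrying out Chen's proof in a Kolmogorov numbering. From the $i$th machine it produces a machine $M$ with

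$$|M(f)|\leq|\min(f)|+K(i)+O(1), \tag{1.1}$$

where $|p|$ is the length of $p$ in bits and $K$ is prefix complexity.

We reduce both terms of (1.1). Let $C$ be plain complexity, and put

$$\mu(f)=\sup_n C(f[n]\mid n),\qquad \kappa(f)=\sup_n\bigl(K(f[n])-K(n)\bigr),\qquad \beta(f)=\min\{\mu(f),\kappa(f)\}.$$

The measure $\mu$ goes back to Loveland (1969), and $\kappa(f)$ is the $K$-triviality constant of $f$. Theorem 3.3 gives

$$|M(f)|\leq\beta(f)+K''(i)+O(1) \tag{1.2}$$

for all but finitely many $f$ identified by the $i$th machine. With $|\min(f)|$ in place of $\beta(f)$, the bound holds for all of them. We always have $\beta(f)\leq|\min(f)|+O(1)$, and Section 4 exhibits a class on which the saving exceeds every limiting recursive function.

Section 5 proves that the term $K''(i)$ is optimal, up to an additive constant, along an effective sequence of machines. This holds even when the comparison is only with $|\min(f)|$. Section 6 determines which recursive nondecreasing $h$ with $h(x)\geq x$ can be used in Chen's theorem for all classes at once. In a Kolmogorov numbering they are exactly those with $h(x)/x\to\infty$.

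The closest work on $\mu$ is that of Durand, Shen, and Vereshchagin (2002). For binary sequences they showed that $\min(f)$ has no recursive bound in terms of $\mu(f)$. They also showed that some program of length $2\mu(f)+O(1)$ prints $f[n]$ for almost all $n$, and that the factor 2 is needed. Those results concern the existence of programs and involve no inference. Our upper bound uses the descriptions of relativized complexity due to Vereshchagin (2002), to Bienvenu, Muchnik, Shen, and Vereshchagin (2008), and to Downey, Liu, Ng, and Turetsky (2022).

## 2. Preliminaries

Numbers are identified with binary strings, ordered first by length and then lexicographically. Thus $2^{|p|}\leq p+1<2^{|p|+1}$. Throughout, $\varphi$ is a fixed *Kolmogorov numbering*. This is an acceptable numbering such that, for every effective numbering $\theta$ of partial recursive functions, some recursive $z$ satisfies $\varphi_{z(x)}=\theta_x$ and $|z(x)|\leq|x|+O(1)$. Programs are $\varphi$ programs unless we say otherwise. The symbol $=^*$ means equality at all but finitely many arguments. The letters $\sigma,\tau$ range over finite sequences of numbers, and $\operatorname{lh}(\sigma)$ is the length of $\sigma$. We use Cantor's pairing function, so $\langle x,y\rangle\geq y$. For other recursion-theoretic notions see Rogers (1967).

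An IIM is *Popperian* iff all its outputs compute total functions. $PEX$ consists of the subclasses of the classes $EX^0(M)$ with $M$ Popperian (Case, Jain, and Ngo Manguelle, 1994). From an enumeration of an r.e. class of total functions, Gold's identification by enumeration effectively yields a Popperian machine for that class. Following Chen, $MEX^*(h,\varphi')$ consists of the classes $\mathscr S$ which some $M$ identifies in the numbering $\varphi'$ with $M(f)\leq h(\min_{\varphi'}(f))$ for all $f\in\mathscr S$.

Let $M_i(\sigma)=\varphi_i(\tau)$, where $\tau$ is the longest initial segment of $\sigma$ on which program $i$ halts within $\operatorname{lh}(\sigma)$ steps. If there is no such $\tau$, let $M_i(\sigma)$ be a fixed program for the zero function. The $M_i$ are uniformly recursive IIMs. If $\varphi_i$ is itself an IIM $M$, then $M_i(f)=M(f)$ whenever the latter exists, and $M_i$ is Popperian if $M$ is. So it suffices to consider the $M_i$.

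$C'$ and $K'$ are $C$ and $K$ relative to $\emptyset'$, and $K''$ is $K$ relative to $\emptyset''$. The oracle machine $U$ which defines prefix complexity is taken to be prefix-free for every oracle. Constants in $O(1)$ may depend on $\varphi$ and on the machines defining the complexities. Any further dependence will be stated.

We use five known facts. The first three are standard; see Downey and Hirschfeldt (2010).

**(F1)** For recursive $f$, $\mu(f)\leq|\min(f)|+O(1)$. For each $b$, only finitely many $f$ have $\beta(f)\leq b$. Indeed, for every $n$, only $O(2^b)$ sequences $\sigma$ of length $n$ have $C(\sigma\mid n)\leq b$ or $K(\sigma)\leq K(n)+b$. The count for $K$ follows from the coding theorem, which gives $\sum_{\operatorname{lh}(\sigma)=n}2^{-K(\sigma)}=O(2^{-K(n)})$.

**(F2)** If $A$ is r.e. in $\emptyset''$ and $\sum_{(k,c)\in A}2^{-c}<\infty$, then $K''(k)\leq c+O(1)$ for $(k,c)\in A$. If $g$ is partial recursive in $\emptyset''$, then $K''(g(x))\leq K''(x)+O(1)$ on the domain of $g$. The constants depend on $A$ and $g$.

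**(F3)** $K'(\langle p,i\rangle)=K'(i)+K'(p\mid\langle i,K'(i)\rangle)+O(1)$. This is symmetry of information relative to $\emptyset'$.

**(F4)** $\limsup_n K(x\mid n)=K'(x)+O(1)$ (Bienvenu *et al.*, 2008, Theorem 2.2).

**(F5)** $\limsup_n\bigl(K(\langle x,n\rangle)-K(n)\bigr)=K'(x)+O(1)$ (Downey *et al.*, 2022, Theorem 1.4 and the paragraph following it).

Lastly, an IIM can be *patched* on a finite set $F$ of recursive functions. On input $\sigma$, the patched machine outputs $\min(g)$ for the first $g\in F$ extending $\sigma$. If there is none, it gives the old output. It converges to $\min(g)$ on each $g\in F$, and its limiting behavior on other functions is unchanged.

## 3. Inferring Short Programs

We first show that a final conjecture has a short description relative to the halting problem. We then turn such descriptions into programs with finitely many anomalies, and find one of them in the limit.

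LEMMA 3.1. *There is a constant $a$ such that, for all $i$ and all recursive $f$ for which $M_i(f)$ exists,*

$$C'\bigl(M_i(f)\mid\langle i,K'(i)\rangle\bigr)\leq\beta(f)+a.$$

*Proof.* Let $p=M_i(f)$. For the bound by $\mu(f)$ we use the argument by which Bienvenu *et al.* (2008, Theorem 1.1) prove the theorem of Vereshchagin (2002). We include it because we need it uniformly in $i$. Given $i$ and $b$, let

$$A_n=\{M_i(\sigma)\mid \operatorname{lh}(\sigma)=n\text{ and }C(\sigma\mid n)<b\}.$$

These sets are uniformly r.e., and each has fewer than $2^b$ elements. Examine all pairs $(q,m)$ in a fixed recursive order. Accept $(q,m)$ if adding $q$ to every $A_n$ with $n\geq m$ would leave all the sets with fewer than $2^b$ elements. In that case make these additions before going on. Each test is a co-r.e. question, so the process is recursive in $\emptyset'$, uniformly in $i$ and $b$.

Any finitely many accepted numbers $q$ lie in a common enlarged set. Hence fewer than $2^b$ numbers are accepted. Now take $b=\mu(f)+1$. For some $m$, $p$ belongs to all the original $A_n$ with $n\geq m$. The pair $(p,m)$ changes no set and is therefore accepted. So $\emptyset'$ computes $p$ from $i$ and the position of $p$ among the accepted numbers, written with exactly $b$ bits. This gives $C'(p\mid i)\leq\mu(f)+O(1)$.

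For the bound by $\kappa(f)$, note that $p=M_i(f[n])$ for all large $n$. For these $n$,

$$K(\langle\langle p,i\rangle,n\rangle)\leq K(f[n])+K(i\mid n)+O(1)\leq K(n)+\kappa(f)+K(i\mid n)+O(1).$$

By (F4) and (F5), $K'(\langle p,i\rangle)\leq\kappa(f)+K'(i)+O(1)$. By (F3), $K'(p\mid\langle i,K'(i)\rangle)\leq\kappa(f)+O(1)$. Plain complexity is at most prefix complexity plus a constant, and the lemma follows. ∎

Let $V(y,j)$ be the output of the machine defining $C'$, with oracle $\emptyset'$, on description $y$ and condition $j$.

LEMMA 3.2. *There is a recursive $z$ with $|z(w)|\leq|w|+O(1)$ and the following property. For every $j$ there are a string $q$ of length $K''(j)$ and a number $n_0$ such that, if $|y|\geq n_0$ and $V(y,j)=p$, then*

$$\varphi_{z(qy)}=^*\varphi_p\quad\text{and}\quad\operatorname{domain}(\varphi_p)\subseteq\operatorname{domain}(\varphi_{z(qy)}).$$

*Here $qy$ is the concatenation of $q$ and $y$.*

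*Proof.* Fix an enumeration of $\emptyset''$ recursive in $\emptyset'$, and let $E_n$ be the finite set enumerated in $n$ steps. Define $\Delta(w)$ as follows. Search for a splitting $w=qy$ such that $U$, with oracle $E_{|w|}$, halts on $q$. There is at most one. If it is found and the output is $j$, let $\Delta(w)=V(y,j)$.

The function $\Delta$ is partial recursive in $\emptyset'$. Hence there is a recursive $G$ with $\lim_sG(w,s)=\Delta(w)$ whenever $\Delta(w)$ is defined. As in Chen's proof, we let a program consult later approximations on larger inputs. Put $\theta_w(x)=\varphi_{G(w,s)}(x)$, where $s\geq x$ is least such that program $G(w,s)$ halts on $x$ within $s$ steps. If $\Delta(w)=p$, then $\theta_w=^*\varphi_p$, and $\theta_w$ is defined wherever $\varphi_p$ is. Let $z$ translate $\theta$ into $\varphi$ with $|z(w)|\leq|w|+O(1)$.

Given $j$, let $q$ be a shortest string with $U^{\emptyset''}(q)=j$. Choose $n_0$ so that every $E_n$ with $n\geq n_0$ answers the queries of this computation correctly. Then $\Delta(qy)=V(y,j)$ whenever $|y|\geq n_0$. ∎

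THEOREM 3.3. *There is a constant $a_0$ such that, for every $i$, some IIM $M$ identifies $EX^*(M_i)$ and satisfies the following.*

(a) *For all but finitely many $f\in EX^*(M_i)$, $\;|M(f)|\leq\beta(f)+K''(i)+a_0$.*

(b) *For all $f\in EX^*(M_i)$, $\;|M(f)|\leq|\min(f)|+K''(i)+a_0$.*

(c) *For all $f\in EX^0(M_i)$, the program $M(f)$ computes a total function.*

*Proof.* Let $j=\langle i,K'(i)\rangle$, and take $q$ and $n_0$ from Lemma 3.2. Since $K'$ is recursive in $\emptyset''$, (F2) gives $|q|\leq K''(i)+O(1)$.

Define $\beta(\sigma)$ by the same formulas as $\beta(f)$, with $n$ restricted to $n\leq\operatorname{lh}(\sigma)$. This function of $\sigma$ is recursive in $\emptyset'$. For recursive $f$, the integers $\beta(f[n])$ are nondecreasing and eventually equal to $\beta(f)$. With $a$ as in Lemma 3.1, let $Q(p,\sigma,y,e)$ be the statement

$$V(y,j)\text{ halts with value }p\text{ within }e\text{ steps, and }|y|\leq\beta(\sigma)+a.$$

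The predicate $Q$ is recursive in $\emptyset'$. So it is the pointwise limit of uniformly recursive predicates $Q_s$.

We define an IIM $M'$. On input $f[s]$, it computes $p=M_i(f[s])$. Among the first $s$ triples $(y,n,e)$, in a fixed recursive order, it looks for the first with $n\leq s$ and $Q_s(p,f[n],y,e)$. If this triple exists and has $|y|\geq n_0$, then $M'$ outputs $z(qy)$. Otherwise it outputs $p$.

Let $f\in EX^*(M_i)$ and $p=M_i(f)$. By Lemma 3.1, some triple satisfies $Q(p,f[n],y,e)$. Let $(y,n,e)$ be the first. Once $M_i$ has converged and $Q_s$ has settled on this triple and its predecessors, $M'$ always selects it. There are two cases.

*Case 1.* $|y|\geq n_0$. Then $M'(f)=z(qy)$. By Lemma 3.2, $\varphi_{M'(f)}=^*f$, and $\varphi_{M'(f)}$ is total if $\varphi_p$ is. Since $|y|\leq\beta(f)+a$, there is a constant $a'$, independent of $i$ and $f$, with

$$|M'(f)|\leq\beta(f)+K''(i)+a'. \tag{3.1}$$

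*Case 2.* $|y|<n_0$. Then $M'(f)=p$, and $p$ belongs to the finite set $\{V(y',j)\mid |y'|<n_0\}$. So (3.1) can fail only if $\beta(f)$ is below a bound depending on $i$. By (F1), this happens for only finitely many $f$.

Let $M$ be $M'$ patched on the members of $EX^*(M_i)$ for which (3.1) fails. Then (a) and (c) hold. By (F1), so does (b), for a suitable $a_0\geq a'$ independent of $i$. ∎

*Remark.* The machine $M$ contains $j$, $q$, $n_0$, and the patch as finite data. We do not claim that it can be found effectively from $i$.

## 4. Comparison with Minimal Size

Theorem 3.3(a) can demand programs far smaller than $\min(f)$, even when no two functions in the class are finite variants. For $t\geq1$, let $f_t(x)=0$ if $x<t$, and $f_t(x)=t$ otherwise. The class $STEP=\{f_t\mid t\geq1\}$ is in $PEX$. The next theorem gives, within this one class and for limiting recursive bounds, a gap of the kind found by Durand *et al.* (2002). In this section constants may depend on $M$ and $h$.

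THEOREM 4.1. *Let $M$ be obtained by Theorem 3.3 from a machine which identifies $STEP$. For every limiting recursive $h$, there are infinitely many $f\in STEP$ with*

$$h(\mu(f))<\min(f)\quad\text{and}\quad h(M(f))<\min(f).$$

*Proof.* We may assume that $h$ is nondecreasing and $h(x)\geq x$. Given $m$, use $\emptyset'$ to decide, for each $p\leq h(2^m)$, whether $\varphi_p$ takes a nonzero value, and if so to find one. Let $T(m)$ be the largest value found, or 0 if none is found. Then $t>T(m)$ implies $\min(f_t)>h(2^m)$.

Let $T_s(m)$ be a recursive approximation to $T(m)$. Let $t_m$ be the least $t$ such that $T_t(m)<t$ and $T_s(m)=T_t(m)$ for all $s\geq t$. Put $f=f_{t_m}$. Since $t_m>T(m)$, we have $\min(f)>h(2^m)\geq2^m$.

If $n\leq t_m$, then $f[n]$ consists of zeros. If $n>t_m$, then $t_m$ is the least $t\leq n$ with $t>T_t(m)=T_{t+1}(m)=\dots=T_n(m)$, so $f[n]$ can be computed from $m$ and $n$. Hence $\mu(f)\leq|m|+O(1)$.

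As $m$ grows, $\min(f)$ tends to infinity. So we obtain infinitely many functions, and for large $m$ they are not exceptions to Theorem 3.3(a). For such $m$, $|M(f)|\leq|m|+O(1)$. Thus $\mu(f)$ and $M(f)$ are both at most $2^m$ for all large $m$. ∎

Two natural smaller measures cannot replace $\mu$. Let $\mu_\infty(f)=\limsup_nC(f[n]\mid n)$, and let $\min^*(f)$ be the least $p$ with $\varphi_p=^*f$.

THEOREM 4.2. *Suppose $M$ identifies the constant functions and $h$ is limiting recursive. Then infinitely many constant functions $f$ satisfy $M(f)>h(\mu_\infty(f))$ and $M(f)>h(\min^*(f))$.*

*Proof.* Again assume that $h$ is nondecreasing and $h(x)\geq x$. Let $g_t$ be the constant function with value $t$. The map $t\mapsto M(g_t)$ is one-one and recursive in $\emptyset'$. So the least $t$ with $M(g_t)>h(2^m)$ exists and equals $\lim_sG(m,s)$ for some recursive $G$.

For this $t$, the function $s\mapsto G(m,s)$ is a finite variant of $g_t$. Also, $g_t[n]$ consists of $n$ copies of $G(m,n)$ for all large $n$. Hence $|\min^*(g_t)|$ and $\mu_\infty(g_t)$ are at most $|m|+O(1)$. So $\min^*(g_t)$ and $\mu_\infty(g_t)$ are at most $2^m$ for large $m$. Since $M(g_t)>2^m$, infinitely many functions arise. ∎

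## 5. The Optimal Overhead

DEFINITION 5.1. Let $c\in N$ and $R\subseteq N$. An IIM $M$ identifies $\mathscr S$ *with overhead $c$ on $R$* iff it identifies $\mathscr S$ and, for all $f\in\mathscr S$ and $\ell\in R$,

$$|\min(f)|+c\leq\ell\ \Rightarrow\ |M(f)|\leq\ell.$$

For $R=N$ this says that $|M(f)|\leq|\min(f)|+c$. We write $\operatorname{ov}(\mathscr S)$ for the least overhead on $N$ with which some IIM identifies $\mathscr S$.

Fix an infinite recursive set $R$. Constants may now depend on $R$. Sets other than $N$ are needed only in Section 6.

We shall build classes $\mathscr S_k$ which compete for the same short programs. A machine for $\mathscr S_k$ with overhead $c$ will be forced to occupy a fraction of these programs proportional to $2^{-c}$. The overheads must therefore obey a Kraft inequality.

The basic step comes from Chen's proof of his Theorem 4.3: a short program copies the function while the conjectures are long, and short conjectures are diagonalized against. We nest this step in procedures and study a call which never returns although all its subcalls do. That pattern is familiar from the golden run of Nies (2005) and the game strategy of Vereshchagin (2019). Much as in the team hierarchy of Smith (1982), a machine can succeed if it knows the level of this call.

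DEFINITION 5.2. A *claim* is a triple $(k,c,m)$ of numbers. A *list* is a finite sequence of claims in which no pair $(k,c)$ occurs twice. The *weight* of a list is the sum of $2^{-c}$ over its claims.

The intended reading of $(k,c,m)$ is that $M_m$ identifies $\mathscr S_k$ with overhead $c$ on $R$. The construction has a parameter $d\in N$, which we fix below.

Enumerate the lists effectively and without repetition. To each list $v$ in turn, assign the least $\ell(v)\in R$ such that $\ell(v)-c-d$ is positive and exceeds all earlier values of $\ell$, both for $c=0$ and for every $c$ occurring as a second component in $v$. For each $c$ so occurring, let

$$X(v,c)=\{x\mid |x|=\ell(v)-c-d\}.$$

These sets are pairwise disjoint. From $x$ we can decide whether it belongs to one of them, and if so find $v$ and $c$. For a finite or infinite sequence $g$, let $x\otimes g$ be the sequence $y\mapsto\langle x,g(y)\rangle$.

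Fix a list $v=((k_1,c_1,m_1),\dots,(k_n,c_n,m_n))$. Call a program *short* iff its length is at most $\ell(v)$. We define procedures $P_0,\dots,P_n$. They share one finite sequence $\sigma$, which is only ever extended. A call which returns supplies a set $D$ of short programs. For each $p\in D$ it also supplies a point $y_p\geq\operatorname{lh}(\sigma)$ at which $\varphi_p$ has been seen to halt, where $\sigma$ is taken at the time of return. The procedure $P_0$ returns $\emptyset$ at once. For $1\leq r\leq n$, $P_r$ is as follows.

*Begin procedure $P_r$.* Perform rounds, each consisting of two steps.

*Step 1.* Call $P_{r-1}$, obtaining $D$ and the points $y_p$. Let $z$ be the least positive number greater than $y_p$ and $\varphi_p(y_p)$ for all $p\in D$.

*Step 2.* For $s=z,z+1,\dots$ do the following. Let $\tau$ be $\sigma$ followed by $s$ copies of $z$. We say that the call *proposes* $\tau$. Compute $p_x=M_{m_r}(x\otimes\tau)$ for all $x\in X(v,c_r)$.

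- *Condition 1.* Some $p_x$ is not short, or some $p_x$ is in $D$, or two of the $p_x$ coincide. Then set $\sigma=\tau$ and begin a new round.
- *Condition 2.* Condition 1 fails, and every $p_x$ halts within $s$ steps on some $y$ with $\operatorname{lh}(\sigma)\leq y\leq s$. Then leave $\sigma$ unchanged and return $D\cup\{p_x\mid x\in X(v,c_r)\}$. Supply the old points for the members of $D$, and the least such $y$ for each $p_x$.

If neither condition holds, pass to the next $s$.

*End procedure $P_r$.*

The *run of $v$* is one call of $P_n$, with $\sigma$ initially empty. By induction on $r$, every set returned by $P_r$ has exactly

$$\sum_{j=1}^{r}2^{\ell(v)-c_j-d} \tag{5.1}$$

elements, all of them short.

Let $\sigma_v$ be the finite or infinite union of the values of $\sigma$ in the run. For $x\in X(v,c)$ put $\psi_x=x\otimes\sigma_v$, and let $\psi_x$ be empty for all other $x$. These functions are partial recursive uniformly in $d$ and $x$. Code $d$ by a self-delimiting string of length $2|d|+1$, and append $x$. Since $\varphi$ is a Kolmogorov numbering, $\psi_x$ has a program of length at most $|x|+2|d|+d_0$, where $d_0$ is independent of $d$ and $x$. We now fix $d$ with $d\geq2|d|+d_0$. Then

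$$|\min(x\otimes\sigma_v)|+c\leq\ell(v)\qquad\text{for all }x\in X(v,c). \tag{5.2}$$

If the run of $v$ does not end, there is a unique deepest call which does not return. All the calls it makes do return. If it is a call of $P_r$, we say that $v$ *stalls at $r$*. Necessarily $r\geq1$.

The proposals of any one call form a strictly increasing chain, because a new round begins only after $\sigma$ has been set to the last proposal. The stalled call has either infinitely many rounds or one infinite round. So its proposals have as their union a total recursive function $g_v$. If $v$ stalls at $r$, put

$$\mathscr S(v)=\{x\otimes g_v\mid x\in X(v,c_r)\}.$$

Let $\mathscr S_k$ be the union of the classes $\mathscr S(v)$ over all $v$ which stall at an $r$ with $k_r=k$.

We need one more family of functions. Let $\gamma(v,r,e)$ be the union of the proposals of the $e$th call of $P_r$ in the run of $v$, continued by zeros if that call returns. It is empty if there is no such call. These functions are uniformly partial recursive. If the call exists and all its subcalls return, then $\gamma(v,r,e)$ is total.

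LEMMA 5.1. *There is a recursive $w$ such that $\mathscr S_k\subseteq EX^0(M_{w(k)})$ for all $k$.*

*Proof.* On input $f[s]$, the machine for $\mathscr S_k$ reads $x$ from the first component of $f(0)$. It finds $v$ and $c$ with $x\in X(v,c)$, and then the unique $r$ with $(k_r,c_r)=(k,c)$. It simulates $s$ steps of the run of $v$ and counts the calls of $P_r$ begun so far. If there are $e$ of them, it outputs a program for $x\otimes\gamma(v,r,e)$, computed from $(x,v,r,e)$. If any of these data do not exist, it outputs 0.

Suppose $v$ stalls at $r$, $k_r=k$, and $f=x\otimes g_v\in\mathscr S(v)$. The machine finds this $v$ and this $r$. The stalled call is the last call of $P_r$. So $e$ converges, and for its final value $\gamma(v,r,e)=g_v$. ∎

LEMMA 5.2. *If $v$ stalls at $r$, then $M_{m_r}$ does not identify $\mathscr S(v)$ with overhead $c_r$ on $R$.*

*Proof.* Suppose it does. For $x\in X(v,c_r)$, let $q_x=M_{m_r}(x\otimes g_v)$. The functions $x\otimes g_v$ differ from one another at every point, so the $q_x$ are distinct. At all but finitely many proposals of the stalled call, $p_x=q_x$ for every $x$.

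*Case 1.* The call has a last round. Step 2 of that round goes on forever, with $\sigma$ fixed and neither condition holding. But each $\varphi_{q_x}$ has cofinite domain, and so halts on some $y\geq\operatorname{lh}(\sigma)$. Hence Condition 2 holds for large $s$, a contradiction.

*Case 2.* The call has infinitely many rounds. Each ends by Condition 1, so $\sigma_v=g_v$. Since $\ell(v)\in R$, (5.2) and the overhead bound show that every $q_x$ is short. Therefore all but finitely many rounds end because some $q_x$ belongs to $D$. Fix an $x$ for which this happens in infinitely many rounds.

In such a round, let $y$ be the point supplied for $q_x$, and let $\tau$ be the last proposal. With $\sigma$ as at the start of Step 2, we have $\operatorname{lh}(\sigma)\leq y<z\leq\operatorname{lh}(\tau)$. Hence $g_v(y)=z$, and

$$\varphi_{q_x}(y)<z\leq\langle x,z\rangle=(x\otimes g_v)(y).$$

The round then sets $\sigma=\tau$, so the points from later rounds are larger than $y$. Thus $q_x$ has infinitely many anomalies, a contradiction. ∎

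DEFINITION 5.3. A list $u$ of length $r$ is *sound* iff, for every list $v$ extending or equal to $u$, every call of $P_r$ in the run of $v$ returns.

LEMMA 5.3. (a) *The empty list is sound, and soundness is decidable in $\emptyset''$.*

(b) *Every sound list has weight less than $2^{d+1}$.*

(c) *Suppose $u$ is sound and has length $r$, and $u'$ is a list obtained by appending one claim to $u$. If $u'$ is not sound, then some list extending or equal to $u'$ stalls at $r+1$.*

*Proof.* (a) $P_0$ always returns. Soundness says that, for every $v$ extending or equal to $u$ and every step at which a call of $P_r$ begins, there is a step at which that call returns. This is a $\Pi^0_2$ condition.

(b) If $u$ is sound, its own run ends. There are fewer than $2^{\ell(u)+1}$ short programs. Now apply (5.1).

(c) In the run of some such list, a call of $P_{r+1}$ does not return. All its subcalls return because $u$ is sound. ∎

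THEOREM 5.4. *There is a constant $a_1$ such that, for all $k$ and $c$, if some IIM identifies $\mathscr S_k$ with overhead $c$ on $R$, then $c\geq K''(k)-a_1$.*

*Proof.* Start with the empty list and examine all claims in a fixed recursive order. Append a claim whenever the result is a sound list. By Lemma 5.3(a), this process is recursive in $\emptyset''$. Let $A$ be the set of pairs $(k,c)$ in the appended claims. Then $A$ is r.e. in $\emptyset''$, and Lemma 5.3(b) gives

$$\sum_{(k,c)\in A}2^{-c}\leq2^{d+1}.$$

Suppose $M_m$ identifies $\mathscr S_k$ with overhead $c$ on $R$. Let $u$ be the current list when $(k,c,m)$ is examined. If $(k,c)$ occurs in $u$, it is in $A$. Otherwise, appending $(k,c,m)$ gives a list $u'$. If $u'$ were not sound, Lemma 5.3(c) would give a list $v$ which stalls at the position of this claim. Then $\mathscr S(v)\subseteq\mathscr S_k$, contrary to Lemma 5.2. So $u'$ is sound, and again $(k,c)\in A$. The theorem follows from (F2). ∎

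COROLLARY 5.5. *For all $i$, $\operatorname{ov}(EX^*(M_i))\leq K''(i)+O(1)$. There is a recursive $w$ with infinite range such that, for all $k$ and for $i=w(k)$, the four numbers*

$$\operatorname{ov}(EX^0(M_i)),\qquad\operatorname{ov}(EX^*(M_i)),\qquad K''(i),\qquad K''(k)$$

*differ by at most a constant.*

*Proof.* The first assertion is Theorem 3.3(b). For the second, take $R=N$. Lemma 5.1, Theorem 5.4, and (F2) give

$$K''(k)-a_1\leq\operatorname{ov}(\mathscr S_k)\leq\operatorname{ov}(EX^0(M_i))\leq\operatorname{ov}(EX^*(M_i))\leq K''(i)+a_0\leq K''(k)+O(1).$$

Since $K''$ is unbounded, $w$ has infinite range. ∎

COROLLARY 5.6. *There is a constant $e$ such that, for every $c$, some $\mathscr S\in EX^0$ has $c<\operatorname{ov}(\mathscr S)\leq c+e$.*

*Proof.* Take $R=N$, and let $k$ be least with $K''(k)>c+a_1$. Since $K''(n+1)\leq K''(n)+O(1)$, we have $K''(k)\leq c+O(1)$. Apply the preceding inequalities to $\mathscr S_k$. ∎

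## 6. Popperian Machines and Universal Size Bounds

Restricting attention to $PEX$ does not remove the overhead. For Popperian machines the lower bound matches Theorem 3.3 up to a logarithmic term. The competing machine need not be Popperian.

THEOREM 6.1. *Let $R$ be an infinite recursive set. For every $c$ there is a Popperian $M_i$, with $K''(i)\leq c+O(\log(c+2))$, such that no IIM identifies $EX^0(M_i)$ with overhead $c$ on $R$.*

*Proof.* Use the construction of Section 5. For a sound list $u$ of length $r$, let $\mathscr T(u)$ consist of all $x\otimes\gamma(v,r+1,e)$ such that $x\in N$, $v$ properly extends $u$, and the run of $v$ has an $e$th call of $P_{r+1}$. These conditions are r.e. By soundness, all subcalls of such a call return, so the functions are total. Hence from $u$ we effectively obtain a Popperian $M_i$ with $\mathscr T(u)\subseteq EX^0(M_i)$. If $v$ extends $u$ and stalls at $r+1$, then $\mathscr S(v)\subseteq\mathscr T(u)$.

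Fix $c$, and let $u_0$ be the empty list. Obtain $u_{r+1}$ from $u_r$ by appending $(r,c,m)$ for the least $m$ which makes the result sound, if there is one. The weight of $u_r$ is $r2^{-c}$. By Lemma 5.3(b), there is a last list $u_r$, and $r<2^{c+d+1}$.

For every $m$, appending $(r,c,m)$ to this last list gives an unsound list. By Lemmas 5.3(c) and 5.2, no $M_m$ identifies $\mathscr T(u_r)$ with overhead $c$ on $R$. Let $M_i$ be the Popperian machine obtained from $u_r$. The map $(c,r)\mapsto u_r$ is partial recursive in $\emptyset''$. Writing $r$ with $c+d+1$ bits, we get

$$K''(i)\leq K''(\langle c,r\rangle)+O(1)\leq c+O(\log(c+2)).\qquad∎$$

THEOREM 6.2. *Let $\varphi$ be a Kolmogorov numbering, and let $h$ be recursive and nondecreasing with $h(x)\geq x$ for all $x$. Then these conditions are equivalent.*

(1) $\lim_x h(x)/x=\infty$.

(2) $MEX^*(h,\varphi)=EX^*$.

(3) $PEX\subseteq MEX^*(h,\varphi)$.

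*Proof.* (1) ⇒ (2). Let $\mathscr S\in EX^*$. By Theorem 3.3(b), or already by (1.1), some $M$ identifies $\mathscr S$ with a finite overhead $c$ on $N$. Then $M(f)<2^{c+1}(\min(f)+1)$ for $f\in\mathscr S$. By (1), $M(f)\leq h(\min(f))$ for all but finitely many $f\in\mathscr S$. Patch $M$ on the exceptions and use $h(x)\geq x$.

(2) ⇒ (3). This holds because $PEX\subseteq EX^*$.

(3) ⇒ (1). Suppose (1) fails. Choose $e$ such that $h(x)\leq2^ex$ for infinitely many $x$. Put $c=e+1$ and

$$R=\{\ell\mid(\forall p)\,[\,|p|+c\leq\ell\Rightarrow|h(p)|\leq\ell\,]\}.$$

This set is recursive. To see that it is infinite, suppose $h(x)\leq2^ex$ and let $\ell=|x|+e$. If $|p|+c\leq\ell$, then $p<x$. So $h(p)+1\leq2^e(x+1)$, and $|h(p)|\leq\ell$. Thus $\ell\in R$.

A machine witnessing $\mathscr S\in MEX^*(h,\varphi)$ identifies $\mathscr S$ with overhead $c$ on $R$. By Theorem 6.1, some class in $PEX$ has no such machine. So (3) fails. ∎

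COROLLARY 6.3. *For every acceptable numbering $\varphi'$ there is a single recursive $h'$ with $MEX^*(h',\varphi')=EX^*$.*

*Proof.* Chen (1982, Theorem 3.1) proved that, for acceptable numberings $\varphi,\varphi'$ and recursive $h$, some recursive $h'$ satisfies $MEX^*(h,\varphi)\subseteq MEX^*(h',\varphi')$. Apply this with $h(x)=x^2$ and use Theorem 6.2. ∎
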